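# Decentralized EM for Gaussian Mixtures at the Speed of Network Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian mixture from heterogeneous, possibly partially labeled data held by the sites of a network. The momentum network EM (MNEM) algorithm of Li, Wu, Du and Wang (2024) is asymptotically efficient when the network is nearly balanced, the components are separated, and a good initial value is given. We show that even then it can need more than $\sqrt N\log N$ communication rounds for a sample of size $N$. We develop a calibrated network EM algorithm that needs none of these three conditions. It converges exactly to the whole-sample estimator for every allocation of the data, on directed and time-varying networks, with one more number per message than MNEM. Its linear rate is arbitrarily close to the rate $\rho$ at which the network computes a single average. On a fixed network, $\{1+o(1)\}\log N/\{2\log(1/\rho)\}$ rounds therefore suffice for efficiency. When the sites differ only in their class proportions, a site-adaptive version estimates the components more efficiently than the whole-sample estimator. Its number of rounds can grow arbitrarily slowly with the local sample size.

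**Key words:** Decentralized federated learning; EM algorithm; Gaussian mixture model; Heterogeneity; Push-sum; Statistical efficiency.

## 1. Introduction

### 1.1 Background

Clinical records are often spread over many hospitals that cannot pool them. Few of the records carry an expert label, and the patient populations differ from one hospital to the next. The Gaussian mixture model (GMM) is a standard tool for such data, and it is usually fitted by the EM algorithm (Dempster, Laird and Rubin, 1977).

In decentralized federated learning there is no server, and each site exchanges short summaries with its neighbors. Two questions then arise. How accurate can the resulting estimator be, and how many communication rounds does it take?

### 1.2 Related Work

Our starting point is distributed EM. Early algorithms include those of Nowak (2003), Kowalczyk and Vlassis (2005) and Gu (2008). Dieuleveut et al. (2021) correct for heterogeneity with the help of a server. The closest work is Li et al. (2024), who bound the distance between the MNEM iterates and the whole-sample estimator. Their bound contains a bias that does not vanish with the number of iterations, and its rate deteriorates as the components overlap.

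Our algorithm draws on decentralized optimization. It uses push-sum averaging (Kempe, Dobra and Gehrke, 2003; Nedić and Olshevsky, 2015) and tracking (Nedić, Olshevsky and Shi, 2017). Tracking removes the bias, but first-order rates depend on the conditioning of the problem.

Second-order methods can avoid this dependence. Newton–Raphson consensus (Varagnolo et al., 2016) tracks local gradients with their linear parts removed, an idea we borrow, and exchanges Hessians at every iteration. Liu et al. (2023) exchange compressed Hessians. For strongly convex problems and a fixed symmetric mixing matrix with second singular value $\sigma$, they obtain the local rate $\sigma^{j/2}$ per iteration with $j$ consensus steps. This is at best $\sigma^{1/2}$ per round. On a single machine, our update reduces to an Aitken-accelerated EM step (Louis, 1982). Its initial value rests on identification by finitely many moments (Belkin and Sinha, 2010; Moitra and Valiant, 2010).

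Our site-adaptive estimator is related to mixtures with site-specific proportions. These appear in Nowak (2003), and Liu et al. (2025) prove a contraction bound for them using a lead site. Duan, Ning and Chen (2022) use efficient scores for site-specific nuisance parameters. We rely on the unbiasedness of efficient scores in convex models (Bickel, 1982), on cross-fitted one-step estimation (Schick, 1986), and on the classical convexity of Fisher information.

### 1.3 Our Contributions

Our first contribution is the calibrated network EM (CNEM) algorithm. Theorem 1 strengthens the guarantees in Theorems 1 and 2 of Li et al. (2024). It has no bias term, and it requires no network balance, separation threshold, initial value or minimum local sample size. Proposition 1 shows that MNEM itself cannot satisfy such a bound.

The rate of CNEM is arbitrarily close to the averaging rate. For a symmetric mixing matrix this is $\sigma$ per round, which doubles the exponent above. The result also covers directed and time-varying networks, and curvature is exchanged only in a short preliminary phase. The main device is a routine that gives all sites one matrix that is *exactly* the average of slightly perturbed local Jacobians.

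Our second contribution goes beyond the whole-sample benchmark. Theorem 2 concerns sites that differ only in their class proportions, as in the heterogeneous simulations of Li et al. (2024). Two averaging passes then estimate the components at least as efficiently as the whole-sample estimator. The gain is strict when the proportions differ, and it can be arbitrarily large.

Section 2 reviews MNEM and establishes its limitation. Section 3 presents the new algorithms and their properties, and Section 4 concludes. All proofs are in the Appendix.

## 2. The Momentum Network EM Algorithm

### 2.1 GMM and the EM Algorithm

Let $X_i\in\mathbb R^p$ be the feature and $Y_i\in\{1,\dots,K\}$ the class of subject $i\le N$. In the GMM, class $k$ has probability $\alpha_k$ and density $\phi_k$, that of $N(\mu_k,\Sigma_k)$. Write
$$\xi=(\mu_k,\operatorname{vech}\Sigma_k)_{k\le K},\qquad \theta=(\alpha,\xi),\qquad f=\sum_k\alpha_k\phi_k .$$
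The true value is $\theta_0=(\alpha_0,\xi_0)$.

Labels are observed on a nonrandom set $\mathcal S^*$ of size $rN$, where $r\in[0,1]$ is fixed. The unsupervised case is $r=0$. The loss $\ell_i(\theta)$ is $-\log\{\alpha_{Y_i}\phi_{Y_i}(X_i)\}$ for $i\in\mathcal S^*$ and $-\log f(X_i)$ otherwise. The whole-sample estimator $\hat\theta$ minimizes $\sum_i\ell_i$ over a parameter set $\Theta$.

As in Li et al. (2024), put $\beta_k=\alpha_k\mu_k$, $\gamma_k=\alpha_k\Sigma_k$ and
$$\psi=(\alpha_k,\beta_k,\operatorname{vech}\gamma_k)_{k\le K}\in\mathbb R^q,\qquad q=K(p+1)(p+2)/2 .$$
Let $\hat\psi$ and $\psi_0$ correspond to $\hat\theta$ and $\theta_0$. Let $\pi_{ik}$ be $\mathbb I(Y_i=k)$ for $i\in\mathcal S^*$ and $\alpha_k\phi_k(X_i)/f(X_i)$ otherwise. Define
$$
h_i(\psi)=\Big(\pi_{ik},\ \pi_{ik}X_i,\ \pi_{ik}\operatorname{vech}\{(X_i-\mu_k)(X_i-\mu_k)^\top\}\Big)_{k\le K}.
$$
This makes sense whenever all $\alpha_k>0$ and $\gamma_k\succ0$, even if the $\alpha_k$ do not sum to one.

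The sample is partitioned into sets $\mathcal S_1,\dots,\mathcal S_M$, one per site. The sites know $r$ and the average size $n=N/M$. The local and global EM maps are
$$
\mathcal F_{(m)}(\psi)=n^{-1}\sum_{i\in\mathcal S_m}h_i(\psi),\qquad \mathcal F=M^{-1}\sum_m\mathcal F_{(m)}.
$$
When $\hat\theta$ is interior, the likelihood equations read $\mathcal F(\hat\psi)=\hat\psi$. Dots denote derivatives, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 MNEM and Its Limitation

Given a row-stochastic matrix $W=(w_{ml})$ and $\eta\in(0,1]$, MNEM iterates
$$
\tilde\psi^{(t,m)}=\sum_lw_{ml}\hat\psi_{\rm mnem}^{(t,l)},\qquad
\hat\psi_{\rm mnem}^{(t+1,m)}=(1-\eta)\tilde\psi^{(t,m)}+\eta\,\mathcal F_{(m)}(\tilde\psi^{(t,m)}).
$$
Theorem 1 of Li et al. (2024) bounds the root mean squared distance of the sites from $\hat\psi$ by a multiple of
$$
\Big\{1-\frac\eta2(1-\bar L_{\max})\Big\}^{t-1}\hat\delta_0
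+\frac{\{\eta+\widehat{\rm SE}(W)\}\,\widehat{\rm SE}(\mathcal F)}{(1-\bar L_{\max})(1-\rho_w)}
+\frac{\{\eta+\widehat{\rm SE}(W)\}^2}{(1-\bar L_{\max})^2(1-\rho_w)^2}. \tag{1}
$$
Here $\hat\delta_0$ is the initial error and $\rho_w$ is a mixing constant. The quantities $\widehat{\rm SE}(W)$ and $\widehat{\rm SE}(\mathcal F)$ measure network imbalance and data heterogeneity.

That theorem requires $\hat\delta_0$, $\eta$ and $\widehat{\rm SE}(W)$ to be small. It also requires the separation condition $\bar L_{\max}=\|\mathbb E\dot{\mathcal F}(\psi_0)\|<1$. Its failure probability is $O\{M\exp(-cn^{c'})\}$ for constants $c,c'>0$.

The conflict between the first two terms of (1) is intrinsic to MNEM. Let $\bar X_m$ and $\bar X$ be the local and global sample means.

**Proposition 1.** *Suppose that all sites have size $n$ and that $\mathcal F(\hat\psi)=\hat\psi$. Let $W$ be doubly stochastic with $\sigma_w=\|W-M^{-1}\mathbf 1\mathbf 1^\top\|<1$, and let all sites start from the same value. Put $H_0=\|\sum_k\hat\beta_k^{(0)}-\bar X\|$ and $H^2=M^{-1}\sum_m\|\bar X_m-\bar X\|^2$. Then, for all $t\ge1$,*
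$$
\frac KM\sum_m\|\hat\psi^{(t,m)}_{\rm mnem}-\hat\psi\|^2\ \ge\ (1-\eta)^{2t}H_0^2+\frac{\eta^2(1-\sigma_w)^2H^2}{4}.
$$

Suppose $H_0$, $H$ and $1-\sigma_w$ are bounded away from zero. An error of $o(N^{-1/2})$ then forces $\eta=o(N^{-1/2})$, and hence $t/(\sqrt N\log N)\to\infty$. Neither separation nor labels can prevent this.

## 3. A Calibrated Network EM Algorithm

### 3.1 The CNEM Algorithm

In round $t$ the sites mix their messages by a nonrandom matrix $P_t$ whose columns sum to one. We require $P_t(m,l)=0$ unless $m=l$ or site $m$ hears site $l$ in that round. Put
$$\Phi_{t,s}=P_t\cdots P_{s+1},\qquad \omega^{(t)}=\Phi_{t,0}\mathbf 1 .$$
Site $m$ keeps the push-sum weight $\omega_m^{(t)}$ up to date by mixing one extra number in every round.

The algorithm has no step size. Its only tuning parameter is an integer $B\ge1$, which is used in the following routine.

**The routine AGREE.** Each site $m$ supplies a vector $v_m$.

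1. The inputs are mixed for $B$ rounds. Let $y_m$ be the result and $\omega_m$ the weight at that time.
2. For $B$ more rounds, each site forwards the lexicographically largest ratio $y_l/\omega_l$ that it has seen. The outcome is the *common output* $v^*$.
3. Site $m$ records the *adjusted input* $v'_m=v_m-y_m+\omega_mv^*$.

The common output only approximates the average of the $v_m$, but it is the exact average of the $v_m'$. Long inputs are treated $q$ coordinates at a time, so a message never exceeds $q+1$ numbers. CNEM has three steps.

**Step 1 (pilot).** Let $z_i$ list the monomials in $X_i$ of degree at most $d=2K^2+K-1$. Append, for each $k$, the monomials of degree at most two multiplied by $\mathbb I(i\in\mathcal S^*,Y_i=k)$. Let $\zeta(\theta)$ be the mean of $N^{-1}\sum_iz_i$ under $\theta$.

Apply AGREE to $n^{-1}\sum_{i\in\mathcal S_m}z_i$ to obtain $z^*$. Every site computes the same minimizer $\check\theta=(\check\alpha,\check\xi)$ of $\|\zeta(\theta)-z^*\|$ over $\Theta$. This step can be skipped if a common, sufficiently accurate initial value is given, as is assumed for MNEM.

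**Step 2 (calibration).** Start from the pilot and repeat the following $\lceil2\log_2B\rceil$ times. Apply AGREE to $\mathcal F_{(m)}(\psi)$ and $\dot{\mathcal F}_{(m)}(\psi)$, obtaining $F^*$ and $J^*$, and update
$$\psi\leftarrow\psi+(I-J^*)^{-1}(F^*-\psi).$$
Call the final value $\psi^\sharp$. Apply AGREE once more to $\dot{\mathcal F}_{(m)}(\psi^\sharp)$. Denote the common output by $J$ and the adjusted inputs by $J_m$, and define
$$
\mathcal G_{(m)}(\psi)=\mathcal F_{(m)}(\psi)-J_m\psi .
$$

**Step 3 (tracking).** Mix the vectors $\mathcal G_{(m)}(\psi^\sharp)$ for $B$ rounds and call the results $y^{(0,m)}$. Count rounds from this moment, without resetting $\omega$, and put $\hat\psi^{(-1,m)}=\psi^\sharp$. For $t\ge0$, compute
$$
\begin{aligned}
\hat\psi^{(t,m)}&=(I-J)^{-1}y^{(t,m)}/\omega_m^{(t)},\\
y^{(t+1,m)}&=\sum_lP_{t+1}(m,l)\big\{y^{(t,l)}+\mathcal G_{(l)}(\hat\psi^{(t,l)})-\mathcal G_{(l)}(\hat\psi^{(t-1,l)})\big\}.
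\end{aligned}\tag{2}
$$

Each iteration of (2) takes one local E-step and one round. Because $J$ is exactly the average of the $J_m$, the maps $\mathcal G_{(m)}$ average to $(I-J)\hat\psi$ at $\hat\psi$, so calibration causes no bias. Because $J_m$ is close to the local Jacobian, these maps are almost constant near $\hat\psi$. Thus (2) behaves like the averaging of fixed vectors.

### 3.2 Theoretical Properties of CNEM

We use two conditions.

**(C1)** The pairs $(X_i,Y_i)$ are independent. The average of their laws over $\mathcal S^*$, and over its complement, is the GMM at $\theta_0$ whenever the set is nonempty. The true pairs $(\mu_k,\Sigma_k)$ are distinct. The set $\Theta$ is a compact set of GMM parameters with positive weights and positive definite covariances. It is invariant under relabeling and contains $\theta_0$ in its relative interior.

**(C2)** The weights $\omega_m^{(t)}$ are positive, and there are $\Gamma\ge1$ and $\rho\in(0,1)$ such that
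$$
\big|M\,\Phi_{t,s}(m,l)/\omega_m^{(t)}-1\big|\le\Gamma\rho^{t-s}\qquad\text{for all } m,\ l \text{ and } s<t.
$$

Condition (C1) says nothing about the allocation. Sites may be unequal or empty, and the partition may be chosen after seeing the data.

Condition (C2) says that the network computes averages at rate $\rho$. It holds in the following cases.

- If $W$ is doubly stochastic with $0<\sigma_w<1$, take $P_t=W$, $\Gamma=M$ and $\rho=\sigma_w$.
- On any fixed strongly connected network, let each site split its message equally among itself and its out-neighbors. By the Perron–Frobenius theorem, (C2) holds for every $\rho$ above the second largest eigenvalue modulus of $P_t$. This includes stars and directed circles.
- The same rule works on a changing network whose union over every window of some fixed length is strongly connected. The entries in each row of $\Phi_{t,s}$ then merge geometrically in $t-s$, and the weights are bounded below (Nedić and Olshevsky, 2015, Corollary 2).

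In the last two cases each site must know its out-degree, which MNEM does not require. When $r=0$, all statements below hold up to one relabeling of the components that is common to all sites.

**Theorem 1.** *Assume (C1) and (C2). There are positive constants $c$, $C$ and $\kappa$, depending only on $(\theta_0,\Theta,r)$, with the following property. Suppose that*
$$
B\ge\log_2(1/\rho)\qquad\text{and}\qquad\Gamma^2\rho^B\le c(1-\rho). \tag{3}
$$
*Then, with probability at least $1-C\exp(-cN^\kappa)$, simultaneously for all allocations and all $t\ge0$,*
$$
\max_{m\le M}\|\hat\psi^{(t,m)}-\hat\psi\|\ \le\ C\,\Gamma\rho^B\,\big(\rho+C\,\Gamma^2\rho^B\big)^t, \tag{4}
$$
*where $\rho+C\Gamma^2\rho^B\le(1+\rho)/2$. The $t$th iterate is available after $t+O\{B\log(2B)\}$ rounds, with messages of at most $q+1$ numbers. The constant in this count depends only on $p$ and $K$.*

The bound (4) differs from (1) in four ways. First, both bias terms are gone, whatever the heterogeneity and the imbalance. Second, $\bar L_{\max}<1$ is not needed, even without labels. Overlap between components affects only the constants, and its effect on the rate vanishes exponentially in $B$. Third, the failure probability depends on $N$ alone, so the theorem applies with one observation per site. Fourth, the error is controlled at every site, and no initial value has to be supplied.

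To count rounds, fix $(\Gamma,\rho)$ and take
$$B=\Big\lceil\frac{2\log\log N}{\log(1/\rho)}\Big\rceil,\qquad t=\Big\lceil\frac{\log N}{2\log(1/\rho)}\Big\rceil .$$
This choice needs no knowledge of $\theta_0$. For large $N$, (3) holds and $t\rho^B\to0$, so (4) is $O\{N^{-1/2}(\log N)^{-2}\}$. Every site is therefore asymptotically equivalent to $\hat\psi$ after
$$
\frac{\log N}{2\log(1/\rho)}+O(\log\log N\cdot\log\log\log N) \tag{5}
$$
rounds. For growing networks with $\tau=1/(1-\rho)\ge2$, one may take $B\asymp\tau\log(\Gamma\tau)$ and $t=\lceil2\tau\log N\rceil$.

Any method that finds $\hat\psi$ also finds $\bar X=\sum_k\hat\beta_k$. For symmetric $W$ and $\rho=\sigma_w$, the leading term of (5) is the worst-case number of rounds that mixing by $W$ needs to compute $\bar X$ to accuracy $N^{-1/2}$. To first order, fitting the whole mixture thus takes no more rounds than computing the sample mean with the same protocol. This comparison does not cover other communication schemes, such as routing through a hub.

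### 3.3 Site-Adaptive Algorithm

The whole-sample estimator ignores which site an observation came from. This information is useful under the following condition.

**(C3)** There are no labels, and all sites have the same even size $n$. Given the classes $Y_i$ and the allocation, the $X_i$ are independent with densities $\phi_{Y_i}$.

Condition (C3) covers sites that sample with their own class probabilities, and also data that are sorted by class. Let $a_m$ be the unobserved vector of class proportions on site $m$. Its entries may be zero.

For $b\in(0,\infty)^K$, put $f_b=\sum_kb_k\phi_k$, $\pi^b=(b_k\phi_k/f_b)_{k\le K}$ and $\langle u,v\rangle_b=\int uv^\top f_b$. Let $s_k=\partial\log\phi_k/\partial\xi$ and $S^b=\sum_k\pi_k^bs_k$. The efficient score and information for $\xi$ are
$$
g(\cdot\,;\xi,b)=S^b-\langle S^b,\pi^b\rangle_b\langle\pi^b,\pi^b\rangle_b^{-1}\pi^b,\qquad
\mathcal I(b;\xi)=\langle g,g\rangle_b .
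$$
Write $\mathcal I(b)=\mathcal I(b;\xi_0)$. By Lemma 5 below, it extends continuously to vectors with zero entries.

Let $\mathbb E_k$ denote integration against $\phi_k$. Since $g$ is orthogonal to $\pi^b$,
$$
\mathbb E_k\,g(\cdot\,;\xi,b)=0\qquad\text{for every class } k \text{ and every } b. \tag{6}
$$
Also define $\varpi(\cdot\,;\xi)=\langle\pi^{\mathbf 1},\pi^{\mathbf 1}\rangle_{\mathbf 1}^{-1}\pi^{\mathbf 1}$. Then $\mathbb E_k\varpi$ is the $k$th unit vector, so averages of $\varpi$ estimate class proportions.

Each site splits its sample uniformly at random into halves $\mathcal S_{m1}$ and $\mathcal S_{m2}$. With $\lambda=1/\log n$ and $b_\lambda(a)=\big((a_k^2+\lambda^2)^{1/2}\big)_{k\le K}$, it forms
$$
\hat b_{mj}(\xi)=b_\lambda\Big(\frac2n\sum_{i\in\mathcal S_m\setminus\mathcal S_{mj}}\varpi(X_i;\xi)\Big),\qquad
U_m(\xi)=\frac1n\sum_{j=1}^2\sum_{i\in\mathcal S_{mj}}g\{X_i;\xi,\hat b_{mj}(\xi)\},
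$$
and $\mathcal I_m(\xi)=\mathcal I\{\hat b_{m1}(\xi);\xi\}$.

The sites run Step 1 and then apply AGREE to $\{U_m(\check\xi),\mathcal I_m(\check\xi)\}$, obtaining $(U^*,\mathcal I^*)$. They all output
$$
\hat\xi_{\rm sa}=\check\xi+(\mathcal I^*)^{-1}U^* .
$$
Here both calls treat their input in one piece. The procedure takes $4B$ rounds, and the message length depends only on $p$ and $K$.

**Theorem 2.** *Assume (C1)–(C3). Let $n\to\infty$, let $M$ vary arbitrarily with $n$, and suppose that $\sqrt M\,\Gamma\rho^B\to0$. Put $\bar{\mathcal I}=M^{-1}\sum_m\mathcal I(a_m)$.*

*(i) $\sqrt N\,\bar{\mathcal I}^{1/2}(\hat\xi_{\rm sa}-\xi_0)\to_dN(0,I)$.*

*(ii) The whole-sample estimator of $\xi$ has asymptotic covariance $\mathcal I(\alpha_0)^{-1}$, and $\bar{\mathcal I}\succeq\mathcal I(\alpha_0)-o_p(1)I$.*

*(iii) If $M^{-1}\sum_m\|a_m-\alpha_0\|^2$ exceeds a positive constant with probability tending to one, then so does $\operatorname{tr}\{\bar{\mathcal I}-\mathcal I(\alpha_0)\}$.*

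Suppose site $m$ samples from $f_{a_m}$ with unknown positive $a_m$. Then $N\bar{\mathcal I}$ is the Fisher information for $\xi$ after the proportions are eliminated. Part (i) attains this bound with no restriction on $M/n$.

On a fixed network any sequence $B\to\infty$ suffices, however slowly it grows. Now let $M\to\infty$ on networks of bounded degree, with $W$ doubly stochastic and $\sigma_w$ bounded away from one. Then $O(\log M)$ rounds suffice. No algorithm can improve this order, because root-$N$ estimation requires information from a fixed fraction of the sites.

The gain in efficiency can be large when the components are poorly separated.

**Proposition 2.** *Let $p=1$, $K=2$ and $\alpha_0=(1/2,1/2)$, with true components $N(0,1)$ and $N(\Delta,1)$, where $0<\Delta\le1$. Suppose that, for each class, at least a quarter of the sites contain only that class. Then, for absolute constants $c,C>0$,*
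$$
\|\mathcal I(\alpha_0)^{-1}\|\ge c\Delta^{-8}\qquad\text{and}\qquad\|\bar{\mathcal I}^{-1}\|\le C\Delta^{-4}.
$$

## 4. Concluding Remarks

Several questions remain. First, our results are theoretical, and they treat $p$, $K$ and $\theta_0$ as fixed. The required sample size grows as components merge, and the cost of calibration grows with $q$. Second, Step 1 solves a nonconvex problem in many moments. It needs no further communication, but we do not claim that it is computationally cheap, and a warm start is preferable when one is available. Finally, Theorem 2 relies on (C3), whereas Theorem 1 allows any heterogeneity. It would be useful to interpolate between the two when (C3) holds only approximately.

## Appendix

Throughout, $\varepsilon=\Gamma\rho^B$. Unnumbered constants may change from line to line. They do not depend on $N$, $M$, the network or the allocation.

### A. Proof of Proposition 1

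Let $Z$ have rows $\bar X_m-\bar X$, and let $E^{(t)}$ have rows $\sum_k\hat\beta^{(t,m)}_{{\rm mnem},k}-\bar X$. Since $\sum_k\pi_{ik}=1$,
$$E^{(t+1)}=(1-\eta)WE^{(t)}+\eta Z .$$
Put $A=(1-\eta)(W-M^{-1}\mathbf 1\mathbf 1^\top)$, so that $\|A\|\le\sigma_w$. Then
$$
E^{(t)}=(1-\eta)^tE^{(0)}+\eta(I-A)^{-1}(I-A^t)Z .
$$
The first term has identical rows and the second has zero column sums, so they are orthogonal. The Frobenius norm of the second is at least $\eta(1-\sigma_w)\sqrt M H/2$. Since $\sum_k\hat\beta_k=\bar X$, row $m$ of $E^{(t)}$ has norm at most $\sqrt K\|\hat\psi^{(t,m)}_{\rm mnem}-\hat\psi\|$. The claim follows. ∎

### B. Lemmas for Theorem 1

**Lemma 1.** *Assume (C2) and $\varepsilon<1$, and apply AGREE to an input in one piece. All sites obtain the same output $v^*=\sum_lc_lv_l$, where $|Mc_l-1|\le\varepsilon$. If the call starts at time zero, then $\sum_lc_l=1$. With $V=M^{-1}\sum_m\|v_m\|$,*
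$$
\Big\|v^*-\frac1M\sum_mv_m\Big\|\le\varepsilon V,\qquad
\frac1M\sum_mv'_m=v^*,\qquad
\frac1M\sum_m\|v_m'-v_m\|\le2\varepsilon V.
$$

*Proof.* By (C2), any product of $B$ consecutive mixing matrices has no zero entry. Hence a forwarded value can travel between any two sites in $B$ rounds, and all sites obtain the same maximum.

If the call starts at time $s$, the ratio $y_m/\omega_m$ has coefficients $c_l=\Phi_{s+B,s}(m,l)/\omega_m$. These satisfy the stated bound, and they sum to one if $s=0$. So every ratio is within $\varepsilon V$ of the true average.

The columns of each $P_t$ sum to one, so $\sum_my_m=\sum_mv_m$ and $\sum_m\omega_m=M$. This gives the identity. Finally,
$$\|v_m'-v_m\|=\omega_m\|v^*-y_m/\omega_m\|\le2\omega_m\varepsilon V .\qquad ∎$$

When an input is treated in blocks, the identity remains exact. The two inequalities then hold up to a factor depending on $p$ and $K$.

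**Lemma 2.** *Let $Q_1,\dots,Q_L$ be distinct real polynomials on $\mathbb R^p$ of degree at most two, with $Q_j(0)=0$. Let $T_1,\dots,T_L$ be polynomials of degree at most $e$, not all zero. Then $\sum_jT_j\exp(Q_j)$ has a nonzero partial derivative at the origin of order at most $(L-1)(L+2)/2+Le$.*

*Proof.* Discard the terms with $T_j=0$. Restrict to a line through the origin on which the $Q_j$ remain distinct and the $T_j$ remain nonzero. In any nontrivial combination of the functions $T_j\exp(Q_j)$, one term dominates at $+\infty$. These analytic functions are therefore linearly independent, and their Wronskian is not identically zero.

The $i$th derivative of $T_j\exp(Q_j)$ is $\exp(Q_j)$ times a polynomial of degree at most $e+i$. So the Wronskian is $\exp(\sum_jQ_j)$ times a nonzero polynomial of degree at most $Le+L(L-1)/2$.

Suppose the sum has a zero of order $\nu$ at the origin. Replacing one column by the sum of all columns shows that the Wronskian has a zero of order at least $\nu-L+1$. Hence $\nu\le L-1+Le+L(L-1)/2$. ∎

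We use three consequences.

**(a)** *The moments of order at most $d$ determine $\theta_0$ in $\Theta$ up to relabeling.* The moment generating function of a GMM is $\sum_k\alpha_k\exp(\mu_k^\top u+u^\top\Sigma_ku/2)$. Apply Lemma 2 with $L\le2K$ and $e=0$ to the difference of two such functions, after merging equal exponents. If $r>0$, the labeled coordinates of $\zeta$ also fix the labeling.

**(b)** *The differential of $\zeta$ at $\theta_0$ is injective.* Differentiate the moment generating function in a direction $(\alpha',\mu',\Sigma')$. The result has the form in Lemma 2 with $T_k=\alpha_k'+\alpha_k(u^\top\mu_k'+u^\top\Sigma_k'u/2)$. Moreover, $(K-1)(K+2)/2+2K\le d$.

**(c)** *A sum of polynomial multiples of distinct Gaussian densities vanishes only if all the polynomials vanish.* This is immediate from Lemma 2.

**Lemma 3.** *Under (C1), $I-J_0$ is invertible, where $J_0=\mathbb E\dot{\mathcal F}(\psi_0)$.*

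*Proof.* Let $h^c(x,y;\psi)$ and $h(x;\psi)$ be the labeled and unlabeled forms of $h_i$, and let $(X,Y)$ follow the true GMM. Each coordinate of $\nabla_\psi\log\{\alpha_y\phi_y(x)\}$ is an indicator $\mathbb I(y=k)$ times a polynomial of degree at most two. At $\psi_0$ this gradient therefore equals $Ah^c$ for a constant matrix $A$. Conditioning on $X$ gives $\nabla_\psi\log f=Ah$.

For every $\psi$, normalized or not,
$$\sum_y\int h^c\alpha_y\phi_y\,dx=\int hf\,dx=\psi .$$
Differentiating at $\psi_0$ gives
$$
I-\mathbb E\dot h^c=\mathbb E(h^ch^{c\top})A^\top,\qquad I-\mathbb E\dot h=\mathbb E(hh^\top)A^\top .
$$
Since $\mathbb E\{\mathbb I(Y=k)(X-\mu_k)\}=0$, we have $\mathbb E\dot h^c=0$. Thus $A$ and $\mathbb E(h^ch^{c\top})$ are invertible. By (c), $\mathbb E(hh^\top)\succ0$. It follows that
$$I-J_0=\{r\,\mathbb E(h^ch^{c\top})+(1-r)\mathbb E(hh^\top)\}A^\top$$
is invertible. ∎

Fix a small closed ball $\mathcal B$ centered at $\psi_0$. Let $\Lambda_m$ be the supremum over $\mathcal B$ of the norms of $\mathcal F_{(m)}$ and its first two derivatives.

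**Lemma 4.** *Under (C1), there are $C_0,\kappa>0$ with the following property. For each fixed $\delta>0$, with probability at least $1-C_\delta\exp(-c_\delta N^\kappa)$, for all allocations:*

*(i) $M^{-1}\sum_m\Lambda_m\le C_0$ and $N^{-1}\sum_i\|z_i\|\le C_0$;*

*(ii) $\|\dot{\mathcal F}(\psi_0)-J_0\|\le\delta$ and $\|N^{-1}\sum_iz_i-\zeta(\theta_0)\|\le\delta$;*

*(iii) $\|\hat\psi-\psi_0\|\le\delta$ and $\mathcal F(\hat\psi)=\hat\psi$.*

*Proof.* Put $d'=\max(d,6)$ and $\kappa=2/(d'+2)$. Consider an average of functions of $(X_i,Y_i)$ that are bounded by $C(1+\|X_i\|)^{d'}$. Truncate each term at $\|X_i\|\le N^{\kappa/2}$. By (C1), some term is affected with probability at most $CN\exp(-cN^\kappa)$, and the mean of the average changes by $o(1)$.

The truncated terms are bounded by $CN^{1-\kappa}$, and their variances sum to $O(N)$. By Bernstein's inequality, any fixed deviation of the average from its mean has probability at most $C\exp(-cN^\kappa)$.

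For an unlabeled subject,
$$\nabla\pi_{ik}=\pi_{ik}\Big\{\nabla\log(\alpha_k\phi_k)-\sum_l\pi_{il}\nabla\log(\alpha_l\phi_l)\Big\}.$$
Hence $h_i$ and its first two derivatives are bounded on $\mathcal B$ by $C(1+\|X_i\|)^6$, and the same holds for a labeled subject. Therefore
$$M^{-1}\sum_m\Lambda_m\le CN^{-1}\sum_i(1+\|X_i\|)^6 .$$
The right side does not involve the allocation. The concentration bound now gives (i) and (ii).

On the convex hull of $\Theta$, both $\ell_i$ and its gradient are bounded by $C(1+\|X_i\|)^2$. A finite net therefore makes the concentration of $N^{-1}\sum_i\ell_i$ uniform over $\Theta$. Up to a constant, the mean of this function is a weighted sum of two Kullback–Leibler divergences. By (a), it is minimized only at $\theta_0$, up to relabeling if $r=0$. Compactness places $\hat\theta$ in any prescribed neighborhood of $\theta_0$ with the stated probability. In particular $\hat\theta$ is interior, which gives (iii). ∎

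### C. Proof of Theorem 1

We work on the event of Lemma 4, so the rest of the argument is deterministic. By (3), $\varepsilon\le\Gamma\varepsilon\le c(1-\rho)$.

On $\mathcal B$ we have $\|\dot{\mathcal F}(\psi)-J_0\|\le\delta+C_0\|\psi-\psi_0\|$. Lemmas 1 and 3 therefore give a fixed $\varrho>0$ such that the following holds for all small $\delta$ and $c$. The ball of radius $\varrho$ about $\hat\psi$ lies in $\mathcal B$, and any output $J^*$ computed at a point of this ball satisfies
$$
\|(I-J^*)^{-1}\|\le2\|(I-J_0)^{-1}\| . \tag{7}
$$

**Step 1.** By the definition of the pilot and Lemmas 1 and 4,
$$\|\zeta(\check\theta)-\zeta(\theta_0)\|\le2\|z^*-\zeta(\theta_0)\|\le2\delta+C\varepsilon .$$
By (a) and compactness, the pilot is within any prescribed fixed distance of $\hat\psi$ once $\delta$ and $c$ are small. If $r=0$, we relabel $\psi_0$ and $\hat\psi$ to match the pilot. This changes none of the bounds.

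**Step 2.** Let $\psi^+$ be the update of a point with $\|\psi-\hat\psi\|\le\varrho$. Since $\mathcal F(\hat\psi)=\hat\psi$,
$$
\begin{aligned}
(I-J^*)(\psi^+-\hat\psi)={}&\{F^*-\mathcal F(\psi)\}+\{\dot{\mathcal F}(\psi)-J^*\}(\psi-\hat\psi)\\
&+\{\mathcal F(\psi)-\mathcal F(\hat\psi)-\dot{\mathcal F}(\psi)(\psi-\hat\psi)\}.
\end{aligned}
$$
Lemma 1, Taylor's theorem and (7) give
$$\|\psi^+-\hat\psi\|\le C_1(\|\psi-\hat\psi\|^2+\varepsilon).$$
Let $x_j$ be $C_1$ times the error after $j$ updates, so that $x_{j+1}\le x_j^2+C_1^2\varepsilon$. Put $\bar x=\min(1/4,C_1\varrho)$. Choose $\delta$ and $c$ so small that $x_0\le\bar x$ and $2C_1^2\varepsilon\le\bar x$. By induction,
$$x_j\le\bar x\qquad\text{and}\qquad x_j\le\max\big(2^{-2^j-1},\,2C_1^2\varepsilon\big).$$
After the last update, $2^j\ge B^2$. By (3), $2^{-B^2}\le\rho^B\le\varepsilon$. Together with Lemma 1, this yields
$$
\|\psi^\sharp-\hat\psi\|\le C\varepsilon,\qquad
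\frac1M\sum_m\|J_m-\dot{\mathcal F}_{(m)}(\psi^\sharp)\|\le C\varepsilon,\qquad
\frac1M\sum_m\mathcal G_{(m)}(\hat\psi)=(I-J)\hat\psi . \tag{8}
$$

**Step 3.** For $s\ge-1$, define
$$
e_s=\max_m\|\hat\psi^{(s,m)}-\hat\psi\|,\qquad
D_s=\frac1M\sum_m\|\mathcal G_{(m)}(\hat\psi^{(s,m)})-\mathcal G_{(m)}(\hat\psi)\| .
$$
On $\mathcal B$,
$$\|\dot{\mathcal G}_{(m)}(\psi)\|\le\|\dot{\mathcal F}_{(m)}(\psi^\sharp)-J_m\|+\Lambda_m\|\psi-\psi^\sharp\| .$$
Hence (8) and Lemma 4(i) give
$$
D_s\le C(\varepsilon+e_s)e_s\qquad\text{whenever } e_s\le\varrho. \tag{9}
$$
Only the average of the $\Lambda_m$ enters here, so no individual site needs to be well behaved.

Write $u_l^{(s)}=\mathcal G_{(l)}(\hat\psi^{(s,l)})$. Unrolling (2), with time counted as in Step 3, gives
$$
y^{(t,m)}=\sum_l\Phi_{t,-B}(m,l)u_l^{(-1)}+\sum_{s=0}^{t-1}\sum_l\Phi_{t,s}(m,l)\big(u_l^{(s)}-u_l^{(s-1)}\big).
$$
Divide by $\omega_m^{(t)}$ and apply (C2) to each term. The main parts telescope. Since $M^{-1}\sum_l\|u_l^{(-1)}\|\le C$,
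$$
\Big\|\frac{y^{(t,m)}}{\omega_m^{(t)}}-\frac1M\sum_lu_l^{(t-1)}\Big\|\le C\varepsilon\rho^t+\Gamma\sum_{s=0}^{t-1}\rho^{t-s}(D_s+D_{s-1}).
$$
By the identity in (8), $M^{-1}\sum_lu_l^{(t-1)}$ is within $D_{t-1}$ of $(I-J)\hat\psi$. Combine this with (7) and (9). There is a constant $C_2$ such that $e_{-1}\le C_2\varepsilon$ and, as long as all earlier errors are at most $\varrho$,
$$
e_t\le C_2\varepsilon\rho^t+C_2\Gamma\sum_{s=-1}^{t-1}\rho^{t-1-s}(\varepsilon+e_s)e_s . \tag{10}
$$

Put $\rho_*=\rho+C_2(1+2C_2)\Gamma\varepsilon$. Take $c$ so small that
$$2C_2\varepsilon\le\varrho,\qquad C_2(1+C_2)\Gamma\varepsilon\le1,\qquad \rho_*\le(1+\rho)/2 .$$
The term $s=-1$ in (10) is then at most $C_2\varepsilon\rho^t$. Suppose that $e_s\le2C_2\varepsilon\rho_*^s$ for $0\le s<t$, which is vacuous for $t=0$. Then (10) applies and gives
$$
e_t\le2C_2\varepsilon\Big\{\rho^t+(\rho_*-\rho)\sum_{s=0}^{t-1}\rho^{t-1-s}\rho_*^s\Big\}=2C_2\varepsilon\rho_*^t .
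$$
This proves (4) by induction. It also shows that every iterate lies in $\mathcal B$, so the algorithm is well defined.

Finally, Steps 1 and 2 make $O\{\log(2B)\}$ calls to AGREE. Each call takes $2B$ rounds per block, and the number of blocks depends only on $p$ and $K$. Step 3 takes $B+t$ rounds. ∎

### D. Proof of Theorem 2

Let $\mathcal U$ be the set of functions $u$ with $\mathbb E_ku^2<\infty$ and $\mathbb E_ku=0$ for all $k$, at $\xi=\xi_0$.

**Lemma 5.** *The matrix $\mathcal I(a)$ is positive definite for $a\in(0,\infty)^K$. It extends continuously to $[0,\infty)^K$, where*
$$
v^\top\mathcal I(a)v=\sup_{u\in\mathcal U}\sum_ka_k\mathbb E_k\big(2u\,v^\top s_k-u^2\big). \tag{11}
$$
*It is convex in the positive semidefinite order, and its trace is strictly convex on the open simplex.*

*Proof.* Positive definiteness follows from (c). For positive $a$, the sum in (11) equals $\int(2u\,v^\top S^a-u^2)f_a$, and $\mathcal U$ is the orthogonal complement of $\pi^a$ in $L^2(f_a)$. So the unique maximizer is $v^\top g(\cdot\,;\xi_0,a)$, and (11) holds.

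On $[0,\infty)^K$, the right side of (11) lies between $0$ and $\sum_ka_k\mathbb E_k(v^\top s_k)^2$. As a supremum of linear functions of $a$, it is convex and lower semicontinuous. A finite convex function on a polyhedron is upper semicontinuous (Rockafellar, 1970, Theorem 10.2). The right side is therefore continuous, and polarization gives the extension.

Suppose strict convexity of the trace fails at a proper convex combination of two points $a,a'$ of the open simplex. A positive semidefinite matrix with zero trace is zero, so the convexity inequality is an equality for every $v$. The maximizer of (11) at the combination is then also the maximizer at $a$ and at $a'$. Hence $g(\cdot\,;\xi_0,a)=g(\cdot\,;\xi_0,a')$.

Take $v\ne0$ supported on the first component, so that $T=v^\top s_1$ is a nonconstant polynomial. Clearing denominators shows that
$$T\sum_l(a_1a_l'-a_1'a_l)\phi_1\phi_l$$
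is a combination of the products $\phi_k\phi_l$ with constant coefficients. Each product is a multiple of a Gaussian density, and the products $\phi_1\phi_l$ give distinct densities. By (c), $a_1a_l'=a_1'a_l$ for all $l$. Thus $a=a'$. ∎

**Parts (ii) and (iii).** By (C1), $\bar a=M^{-1}\sum_ma_m\to_p\alpha_0$. Lemma 5 gives
$$\bar{\mathcal I}\succeq\mathcal I(\bar a)=\mathcal I(\alpha_0)+o_p(1).$$
The whole-sample estimator is consistent by Lemma 4, and its Fisher information is nonsingular by (c). A Taylor expansion of the likelihood equations, with $\alpha$ eliminated, gives
$$\hat\xi-\xi_0=\mathcal I(\alpha_0)^{-1}N^{-1}\sum_ig(X_i;\xi_0,\alpha_0)+o_p(N^{-1/2}).$$
By (6), the summands are centered within each class, and their average covariance is $\mathcal I(\alpha_0)$. This proves (ii).

For (iii), let $a$ be a nondegenerate random point of the closed simplex with mean $\alpha_0$. The point $(a+\alpha_0)/2$ is interior, so Lemma 5 gives
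$$
\operatorname{tr}\mathcal I(\alpha_0)<\mathbb E\operatorname{tr}\mathcal I\{(a+\alpha_0)/2\}\le\tfrac12\mathbb E\operatorname{tr}\mathcal I(a)+\tfrac12\operatorname{tr}\mathcal I(\alpha_0).
$$
Thus $\mathbb E\operatorname{tr}\mathcal I(a)-\operatorname{tr}\mathcal I(\alpha_0)>0$. This difference is weakly continuous in the law of $a$, and the laws on the simplex form a compact set. It is therefore bounded below by a positive constant when $\mathbb E\|a-\alpha_0\|^2$ is bounded below and $\mathbb Ea$ is close enough to $\alpha_0$. Applying this to the empirical law of the $a_m$ proves (iii).

**Part (i).** Let $\mathbb E'$ denote expectation given the classes and the allocation. Let $L_n$ denote any bound of the form $C(\log n)^C$. All local maps commute with relabeling, so we may relabel the pilot to match $\theta_0$.

*The pilot.* The input of site $m$ in Step 1 is $\zeta(a_m,\xi_0)+Z_m$. The $Z_m$ are conditionally independent and centered, with $\mathbb E'\|Z_m\|^2\le C/n$. Since $\zeta$ is linear in the weights, Lemma 1 gives
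$$
z^*=\zeta(a^c,\xi_0)+O_p(N^{-1/2}+\varepsilon n^{-1/2}),\qquad a^c=\sum_mc_ma_m .
$$
Here $\varepsilon n^{-1/2}=o(N^{-1/2})$. The vector $a^c$ lies in the simplex and tends to $\alpha_0$ in probability. So $(a^c,\xi_0)\in\Theta$ with probability tending to one, and
$$\|\zeta(\check\theta)-\zeta(a^c,\xi_0)\|=O_p(N^{-1/2}).$$
By (a), $\check\theta\to_p\theta_0$. By (b), $\zeta$ has a Lipschitz inverse near $\theta_0$. Hence $\check\xi-\xi_0=O_p(N^{-1/2})$.

*Smoothness.* For $\xi$ near $\xi_0$, the function $\varpi$ is bounded, so $\hat b_{mj}(\xi)\in[\lambda,C]^K$. For $b$ in this cube, (c) gives
$$
v^\top\langle\pi^b,\pi^b\rangle_bv\ge C^{-1}\int\Big(\sum_kv_kb_k\phi_k\Big)^2\big/f_{\mathbf 1}\ge c\lambda^2\|v\|^2 .
$$
Therefore $g$ and its first two derivatives in $(\xi,b)$ are bounded by $L_n(1+\|x\|)^6$. The first derivatives of $\mathcal I(b;\xi)$ are bounded by $L_n$. The first two derivatives of $\hat b_{mj}$ are bounded by $L_n$ times a half-sample average of $(1+\|X_i\|)^4$. With suprema over a fixed neighborhood of $\xi_0$, it follows that
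$$
\mathbb E'\sup\|\ddot U_m\|+\mathbb E'\sup\|\dot{\mathcal I}_m\|\le L_n . \tag{12}
$$

Put $b_m=b_\lambda(a_m)$. The class proportions of a random half have mean $a_m$ and variance $O(1/n)$, and $b_\lambda$ is 1-Lipschitz. Hence
$$
\mathbb E'\|\hat b_{mj}(\xi_0)-b_m\|^2\le C/n. \tag{13}
$$

*Slope and variance.* Put $g_m=g(\cdot\,;\xi_0,b_m)$ and
$$A_m=\sum_ka_{mk}\mathbb E_k(g_ms_k^\top),\qquad V_m=\sum_ka_{mk}\mathbb E_k(g_mg_m^\top).$$
With $b_{mk}$ in place of $a_{mk}$, both sums equal $\mathcal I(b_m)$. Now $0\le b_{mk}-a_{mk}\le\lambda$, and
$$\mathbb E_k\|g_m\|^2\le\operatorname{tr}\mathcal I(b_m)/b_{mk}\le C/\lambda .$$
So $V_m\preceq\mathcal I(b_m)$, and the Cauchy–Schwarz inequality gives $A_m=\mathcal I(b_m)+O(\lambda^{1/2})$. Taking $u=v^\top g_m$ in (11) gives
$$v^\top V_mv\ge2v^\top A_mv-v^\top\mathcal I(a_m)v .$$
Since $\mathcal I$ is uniformly continuous on bounded sets, uniformly in $m$,
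$$
\mathcal I(b_m)=\mathcal I(a_m)+o(1),\qquad A_m=\mathcal I(a_m)+o(1),\qquad V_m=\mathcal I(a_m)+o(1). \tag{14}
$$

*Cross-fitting.* Write
$$U_m(\xi_0)=n^{-1}\sum_{i\in\mathcal S_m}g_m(X_i)+R_m .$$
Condition further on the split and on the features in one half. By (6), the terms of $R_m$ from the other half are independent and centered. By (13) and the derivative bounds,
$$\mathbb E'R_m=0,\qquad \mathbb E'\|R_m\|^2\le L_n/n^2 .$$
The $R_m$ are conditionally independent. Hence $M^{-1}\sum_mR_m=o_p(N^{-1/2})$, whatever the size of $M$.

Next, the summands of $\dot U_m(\xi_0)$ are $\partial_\xi g+\partial_bg\,\partial_\xi\hat b_{mj}$. Differentiating (6) gives
$$\mathbb E_k\partial_bg=0,\qquad \mathbb E_k\partial_\xi g=-\mathbb E_k(gs_k^\top).$$
Under the same conditioning, the summands from one half are therefore independent with means $-\mathbb E_{Y_i}(gs_{Y_i}^\top)$, evaluated at $b=\hat b_{mj}(\xi_0)$. Bounding their variance and using (13), we obtain
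$$
\mathbb E'\|\dot U_m(\xi_0)+A_m\|\le L_nn^{-1/2}. \tag{15}
$$

*Conclusion.* By (12), (15) and the rate of the pilot,
$$
\frac1M\sum_m\big\|U_m(\check\xi)-U_m(\xi_0)+A_m(\check\xi-\xi_0)\big\|=o_p(N^{-1/2}).
$$
Since the $A_m$ and $V_m$ are bounded, this implies $M^{-1}\sum_m\|U_m(\check\xi)\|=O_p(n^{-1/2})$. By Lemma 1, the averaging error in $U^*$ is $O_p(\varepsilon n^{-1/2})=o_p(N^{-1/2})$. Using (14), we obtain
$$
U^*=\frac1N\sum_m\sum_{i\in\mathcal S_m}g_m(X_i)-\bar{\mathcal I}(\check\xi-\xi_0)+o_p(N^{-1/2}).
$$
Lemma 1 and (12)–(14) also give $\mathcal I^*=\bar{\mathcal I}+o_p(1)$. By (ii), $\bar{\mathcal I}^{-1}=O_p(1)$. Therefore
$$
\hat\xi_{\rm sa}-\xi_0=\bar{\mathcal I}^{-1}\frac1N\sum_m\sum_{i\in\mathcal S_m}g_m(X_i)+o_p(N^{-1/2}).
$$
The summands are conditionally independent and centered. Their average covariance is $\bar{\mathcal I}+o(1)$, and their third absolute moments are at most $L_n=o(\sqrt N)$. Lyapunov's theorem, applied conditionally, proves (i). ∎

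### E. Proof of Proposition 2

Order the coordinates as $\xi=(\mu_1,\Sigma_1,\mu_2,\Sigma_2)$. For $u\in\mathcal U$, let $\chi(\mu)$ be the mean of $u$ under $N(\mu,1)$. Then $\chi(0)=\chi(\Delta)=0$. By the Cauchy–Schwarz inequality, $|\chi^{(5)}|\le C(\mathbb E_1u^2)^{1/2}$ on $[0,1]$.

The Euler–Maclaurin formula gives
$$
0=\int_0^\Delta\chi'=\frac\Delta2\{\chi'(0)+\chi'(\Delta)\}-\frac{\Delta^2}{12}\{\chi''(\Delta)-\chi''(0)\}+O\{\Delta^5(\mathbb E_1u^2)^{1/2}\}.
$$
Under $N(\mu,1)$, the inner products of $u$ with the mean and variance scores are $\chi'(\mu)$ and $\chi''(\mu)/2$. For $v=(1,\Delta/3,1,-\Delta/3)^\top$, it follows that
$$\Big|\sum_k\mathbb E_k(u\,v^\top s_k)\Big|\le C\Delta^4(\mathbb E_1u^2)^{1/2}.$$
By (11), $v^\top\mathcal I(\alpha_0)v\le C\Delta^8$. Since $\|v\|\ge1$, the first claim follows.

For the second claim, note that $x^2-1-\Delta x$ and $x^3-3x-\Delta^2x$ belong to $\mathcal U$. Under $\phi_1$, their inner products with $v^\top s_1$ are $v_2-\Delta v_1$ and $-\Delta^2v_1$. Their second moments are at most $3$ and $7$. Optimizing over their multiples in (11) gives, for every $v$,
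$$
v^\top\mathcal I\{(1,0)\}v\ge\max\Big\{\frac{(v_2-\Delta v_1)^2}3,\ \frac{\Delta^4v_1^2}7\Big\}\ge c\Delta^4(v_1^2+v_2^2).
$$
The reflection $x\mapsto\Delta-x$ gives $v^\top\mathcal I\{(0,1)\}v\ge c\Delta^4(v_3^2+v_4^2)$. Hence $\bar{\mathcal I}\succeq c\Delta^4I/4$. ∎
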